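# Adversarial Robustness Beyond the Square-Root Barrier with Model-Dependent Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some polynomial threshold function of degree $d$ on $\mathbb R^n$ classifies the data correctly under all $\ell_\infty$ perturbations of a given radius. How much of this radius must an efficient learner give up? Awasthi, Dutta, and Vijayaraghavan showed that a factor $O(\sqrt{\log n})$ suffices for $d=2$ and left higher degrees open. For general $d$, finding adversarial examples is NP-hard, and randomized smoothing loses a factor of about $\sqrt n$. In this paper, we show that the square-root loss can be beaten by a polynomial factor at every fixed degree. We give a distribution-free, polynomial-time learner that loses only $O\big((n\log n)^{1/2-1/(2d+2)}\big)$. It replaces worst-case perturbations by samples from a Markov chain whose covariance is built from the derivatives of the current model, and it predicts by a vote over the same chain. We also show that for $d\ge 6$, no efficient learner that outputs a degree-$d$ threshold function attains an exponent below $1/2$ unless $\mathrm{NP}=\mathrm{RP}$. Under this assumption, improper learning therefore yields a polynomially larger robust radius than proper learning.

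## 1 Introduction

Learned classifiers can often be fooled by small changes to their inputs. The statistical side of this problem is now well understood, since every VC class can be learned robustly from a number of samples linear in its VC dimension [1, 2]. Much less is known about computation, even for classes that are easy to learn without an adversary. A basic example is the class of polynomial threshold functions (PTFs). Awasthi, Dutta, and Vijayaraghavan [3] measured the price of efficiency by the factor $\gamma$ by which the learner's robust radius falls short of the target's. They obtained $\gamma=1$ for halfspaces and $\gamma=O(\sqrt{\log n})$ for quadratics, and asked for algorithms at general degree. Two obstacles stand in the way.

The first is that their learner relies on an attack which, whenever an adversarial example exists, finds one in a somewhat larger ball. From degree four onward, this task is NP-hard however much the ball is enlarged.

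The second concerns the usual substitute for attacks, which is to train on noisy examples and predict by a noisy vote [4, 5]. With Gaussian noise this gives $\gamma=\tilde O(\sqrt n)$, the best guarantee for general degree that we know of in the literature. Changing the noise does not remove the $\sqrt n$, as long as the noise is fixed and the certificate uses only the vote probabilities [6, 7, 8]. Input-dependent noise is also delicate, because the adversary can then influence the noise itself [9].

**Contributions.** We determine whether the square-root loss is necessary for efficiently learning PTFs of fixed degree. It is not.

- We construct a model-dependent perturbation distribution that stays in the unit cube with high probability, yet certifies an $\ell_\infty$ radius of order $(n\log n)^{-1/2+1/(2d+2)}$ (Theorem 3.3).
- We show that training on samples from this distribution learns degree-$d$ PTFs at that radius in polynomial time, for every fixed $d$ and every robustly realizable distribution (Theorem 4.1).
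- We show that for $d\ge6$, any polynomial improvement on $\sqrt n$ is NP-hard for proper learners (Theorem 5.1).

## 2 Problem formulation

Fix $d\ge1$. Constants in asymptotic notation may depend on $d$. Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ on $\mathbb R^n$, and let $N=\binom{n+d}{d}$ be its dimension. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Examples $(x,y)$ are drawn from an unknown distribution $\mathcal D$ on $[-B,B]^n\times\{\pm1\}$, where $B\ge1$.

**The robust learning objective.** The robust error of a function $f$ at radius $r$ is
$$\operatorname{err}_r(f)=\Pr_{(x,y)\sim\mathcal D}\big[\,y f(x+v)\le 0\ \text{ for some } \|v\|_\infty\le r\,\big].$$
We choose units so that the target has radius one. That is, we assume that $\operatorname{err}_1(g)=0$ for some $g\in\mathcal P_d$. A learner has *loss* $\gamma$ if, with probability at least $1-\delta$, it returns $f$ with $\operatorname{err}_{1/\gamma}(f)\le\epsilon$. It is *efficient* if it runs in time polynomial in $n$, $1/\epsilon$, $1/\delta$, $\log B$, and the bit length of an example.

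A learner is *proper* if $f\in\mathcal P_d$, which is the model of [3]. Our learner is improper. As is usual for smoothing, its output is a majority vote that is evaluated by sampling.

**The difficulty with adaptive noise.** A perturbation with $\|v\|_\infty\le r$ can have Euclidean length $r\sqrt n$, while isotropic noise in the unit cube hides only shifts of constant length. To go further, we must concentrate the noise on the directions to which the model is sensitive. At test time, however, these directions are computed at a point chosen by the adversary. The adversary may thus steer the noise toward errors of the model that training never found. The next section gives a sampler that limits this influence.

## 3 Model-dependent smoothing

We measure a polynomial near a point $w$ by its Taylor coefficients. For $\rho\ge1$, let
$$\|p\|_{w,\rho}^2=\sum_{|\alpha|\le d}\frac{\rho^{2|\alpha|}}{\alpha!}\big(\partial^\alpha p(w)\big)^2,\qquad \|p\|_w=\|p\|_{w,1},\qquad m_p(w)=\frac{p(w)}{\|p\|_w},$$
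where $\alpha$ ranges over multi-indices and $|\alpha|=\sum_i\alpha_i$. We call $m_p(w)$ the *margin* of $p$ at $w$. Note that
$$|p(w)|\le\|p\|_w\le\|p\|_{w,\rho}\le\rho^d\|p\|_w. \tag{1}$$
Our first observation is that a robust target can be replaced by one with a dimension-free margin.

**Proposition 3.1.** *There is a constant $\theta\in(0,1/3]$, depending only on $d$, with the following property. For every nonzero $g\in\mathcal P_d$ there is a nonzero $p^\star\in\mathcal P_d$ such that, whenever $yg\ge0$ on $x+[-1,1]^n$, we have $y\,m_{p^\star}\ge3\theta$ on $x+[-\frac12,\frac12]^n$.*

See Appendix A for the proof. A constant margin directly certifies a constant Euclidean radius, and hence an $\ell_\infty$ radius of order $1/\sqrt n$. The sampler will extract a larger radius from the same margin.

**Defining the perturbation distribution.** Set
$$\kappa=8\ln(1800n^3),\qquad T=9n^2,\qquad \eta=\frac1{9\kappa n},\qquad \lambda=100\,r\sqrt{\kappa n},\qquad \rho=4\sqrt d\,\lambda,$$
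where $r>0$ is determined by
$$13\,r\rho^d=\theta/4,\qquad\text{so that}\qquad r=\Theta\big((n\log n)^{-d/(2d+2)}\big). \tag{2}$$
We assume throughout that $n$ is large enough, in terms of $d$, that $r\sqrt n\ge1$.

For $p\in\mathcal P_d$, define the $n\times N$ matrix
$$\sigma(w)_{i\alpha}=\frac{4\lambda}{\|p\|_{w,\rho}}\cdot\frac{\rho^{|\alpha|}}{\sqrt{\alpha!}}\,\partial^\alpha\partial_i p(w).$$
This is a normalized Jacobian of the vector of Taylor coefficients. For $p=0$ we set $\sigma=0$ and $m_p=0$. Let $s(w)\in\mathbb R^n$ list the squared lengths of the rows of $\sigma(w)$.

Given an input $x$, start from $u_0=0$ and iterate
$$u_{t+1}=u_t+\sqrt\eta\,\sigma(x+u_t)\,\xi_t-\eta\kappa\,s(x+u_t)\circ u_t, \tag{3}$$
where the $\xi_t\sim\mathcal N(0,I_N)$ are independent and $\circ$ is the entrywise product. The noise term moves in the directions to which $p$ is locally sensitive. The last term pulls each coordinate back at a rate proportional to the noise it receives. Let $\mu_{p,x}$ be the law of $x+u_J$, where $J$ is independent and uniform on $\{0,\dots,T-1\}$.

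**Proposition 3.2.** *For all $w$, we have $\|\sigma(w)\|_F\le1$. If $|v|\le\lambda$, then*
$$\|\sigma(w+v)-\sigma(w)\|_F\le\frac{|\sigma(w)^\top v|}{\lambda},\qquad \|p(\cdot+v)-p\|_{w,\rho}\le\frac{|\sigma(w)^\top v|}{2\lambda}\,\|p\|_{w,\rho}. \tag{4}$$

The proof is in Appendix B. The quantity $|\sigma(w)^\top v|$ measures how much noise the chain injects along $v$. By the first inequality in (4), a perturbation can alter the noise only to the extent that the noise also masks it. By the second, a perturbation that the noise does not mask has little effect on the model. Together, these facts give the following certificate.

**Theorem 3.3 (Certificate).** *Let $p\in\mathcal P_d$, $y\in\{\pm1\}$, and $\|x'-x\|_\infty\le r$. Then*
$$\Pr_{w'\sim\mu_{p,x'}}\big[y\,m_p(w')>\theta/2\big]\ \ge\ \Pr_{w\sim\mu_{p,x}}\big[y\,m_p(w)>\theta\big]-0.06 .$$
*Moreover, $w\sim\mu_{p,x}$ lies in $x+[-\frac12,\frac12]^n$ with probability at least $0.99$.*

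The proof is in Appendix C. The theorem does not require $p$ itself to be robust. Nor does it claim that $\mu_{p,x}$ and $\mu_{p,x'}$ are close in total variation, and they may be mutually singular. We instead couple the two chains so that their remaining difference is nearly invisible to $p$. Two examples illustrate the roles of the two terms in (3).

**Special case I: a dense direction.** For $p(x)=\sum_i x_i$, all the noise lies along the all-ones vector. The chain can travel a long Euclidean distance in this direction without leaving the cube. It masks the component of $v$ along this vector, and the other components do not affect $p$.

**Special case II: a sparse direction.** For $p(x)=x_1$, all the noise falls on one coordinate, which the restoring term keeps bounded. Little masking is needed here, since an $\ell_\infty$ adversary moves that coordinate by at most $r$.

## 4 Robust learning algorithm

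Our classifier is the vote
$$f_p(x)=\operatorname{sign}\big(\mathbb E_{w\sim\mu_{p,x}}[\operatorname{sign}p(w)]\big).$$
By Theorem 3.3, it is enough to find a $p$ that has a good margin on samples from *its own* perturbation distribution. Training on perturbations drawn by a model-dependent Markov chain, in place of worst-case ones, was proposed by Robey et al. [10]. We combine this technique with the ellipsoid method. The distribution changes at every update, but each sample yields a convex constraint that $p^\star$ satisfies, so the number of updates is bounded.

---

**Algorithm 1: Learning with model-dependent smoothing**

1. Initialize the ellipsoid to $\{q\in\mathcal P_d:\|q\|_0\le1\}$. Let $p$ always denote its center.
2. **Repeat:**
   - Draw $(x,y)\sim\mathcal D$ and $w\sim\mu_{p,x}$. Clip $w$ to $x+[-\frac12,\frac12]^n$.
   - If $y\,m_p(w)\le\theta$, make a central cut using a supergradient at $p$ of the concave function $q\mapsto yq(w)-2\theta\|q\|_w$.
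3. **Until** $L$ consecutive rounds pass without a cut. Return $f_p$.

---

**Theorem 4.1.** *For every fixed $d$ and all sufficiently large $n$, Algorithm 1 with $L=\lceil(20/\epsilon)\ln((K+1)/\delta)\rceil$, for a suitable $K=O(N^2\log(nB))$, is an efficient learner with loss*
$$\gamma=1/r=O\big((n\log n)^{\frac12-\frac1{2d+2}}\big).$$
*It uses at most $(K+1)L$ examples. With probability at least $1-\delta$, the following holds for all $(x,y)$ outside a set of $\mathcal D$-measure at most $\epsilon$: from every $x'$ with $\|x'-x\|_\infty\le r$, one run of (3) votes for $y$ with probability at least $0.88$.*

The proof is in Appendix D, which also treats finite precision. The last statement means that $O(\log(1/\delta'))$ runs evaluate $f_p$ at any such $x'$ with failure probability $\delta'$.

## 5 Separating proper and improper learning

One may ask whether the vote can be replaced by a single polynomial of degree $d$. From degree six onward, this cannot be done efficiently.

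**Theorem 5.1.** *Fix $d\ge6$ and $c\in(0,1/2)$. If degree-$d$ PTFs have an efficient proper learner with loss at most $n^{1/2-c}$ for all large $n$, then $\mathrm{NP}=\mathrm{RP}$. This holds even when $B=n^{O(1)}$.*

The proof is in Appendix E. We place copies of a hard quartic form in roughly $n^2$ low-dimensional subspaces and use the remaining two degrees to select a copy. No single perturbation is large in many of these subspaces, which prevents a proper learner from smoothing all the copies at once. Algorithm 1 escapes this argument because it chooses its noise separately at each input.

## 6 Conclusion

We showed that PTFs of every fixed degree can be learned robustly in polynomial time with a loss polynomially smaller than $\sqrt n$. From degree six onward, this requires an improper learner unless $\mathrm{NP}=\mathrm{RP}$. We have not shown that the exponent $\frac12-\frac1{2d+2}$ is optimal. Determining the best improper exponent, and extending the guarantee beyond realizable data, remain open.

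## A Proof of Proposition 3.1

Let $Z$ be uniform on $[-\frac12,\frac12]^n$ and set $p^\star(w)=\mathbb E\,g(w+Z)$. Averaging preserves the top-degree part of a polynomial, so it is a bijection of $\mathcal P_d$. In particular, $p^\star\neq0$.

Let $A_j$ be the univariate polynomial of degree $j$ with $\mathbb E A_j(t+Z_1)=t^j$. Then $A_0=1$, and $\mathbb EA_j(Z_1)=0$ for $j\ge1$. The Gram matrix of $A_1(Z_1),\dots,A_d(Z_1)$ is positive definite. Let $c_0\in(0,1]$ be a lower bound on its eigenvalues.

Fix $w$ and write $p^\star(w+u)=\sum_\alpha b_\alpha u^\alpha$. Then
$$g(w+Z)=\sum_\alpha b_\alpha\prod_iA_{\alpha_i}(Z_i).$$
Products with different supports are orthogonal. For a common support, which has size at most $d$, their Gram matrix is a principal submatrix of a tensor power of the matrix above. Hence
$$\mathbb E\,g(w+Z)^2\ge c_0^d\sum_\alpha b_\alpha^2\ge\frac{c_0^d}{d!}\,\|p^\star\|_w^2 .$$

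Bourgain's inequality [11] states that $(\mathbb Eq^2)^{1/2}\le C_d\,\mathbb E|q|$ for every $q\in\mathcal P_d$ under the uniform measure on a convex body, with $C_d\geq1$ depending only on $d$. For $w\in x+[-\frac12,\frac12]^n$ we have $yp^\star(w)=\mathbb E|g(w+Z)|$. The claim follows with $3\theta=C_d^{-1}(c_0^d/d!)^{1/2}$. ∎

## B Proof of Proposition 3.2

Assume $p\ne0$ and abbreviate $\|\cdot\|=\|\cdot\|_{w,\rho}$. For every $q\in\mathcal P_d$, reindexing the sum gives
$$\sum_i\|\partial_iq\|^2=\frac1{\rho^2}\sum_\alpha|\alpha|\,\frac{\rho^{2|\alpha|}}{\alpha!}\big(\partial^\alpha q(w)\big)^2\le\frac{d}{\rho^2}\|q\|^2=\frac{\|q\|^2}{16\lambda^2}. \tag{5}$$
Taking $q=p$ yields $\|\sigma(w)\|_F\le1$.

Let $\partial_v=\sum_iv_i\partial_i$ with $|v|\le\lambda$. By (5) and Cauchy–Schwarz, $\|\partial_vq\|\le\|q\|/4$ for every $q$. Put $\tilde p=p(\cdot+v)$. Taylor's formula gives
$$\|\tilde p-p\|\le\sum_{j\ge1}\frac{\|\partial_v^jp\|}{j!}\le2\|\partial_vp\|=\frac{|\sigma(w)^\top v|}{2\lambda}\,\|p\|,$$
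which is the second inequality in (4).

For the first, apply (5) to $q=\tilde p/\|\tilde p\|-p/\|p\|$:
$$\|\sigma(w+v)-\sigma(w)\|_F=4\lambda\Big(\sum_i\|\partial_iq\|^2\Big)^{1/2}\le\|q\|\le\frac{2\|\tilde p-p\|}{\|p\|}\le\frac{|\sigma(w)^\top v|}\lambda. \qquad∎$$

## C Proof of Theorem 3.3

The proof has four steps. We confine the chain to the cube, couple the chains from $x$ and $x'$, bound their distance, and compare their endpoints. The coupling shifts the driving noise by a feedback control, as in the method of asymptotic coupling [12].

**Step 1: confinement.** Fix a coordinate $i$ and write $s_t=s_i(x+u_t)\in[0,1]$. Then
$$u_{t+1,i}=(1-\eta\kappa s_t)\,u_{t,i}+z_t,$$
where $z_t$ is conditionally $\mathcal N(0,\eta s_t)$ and $\eta\kappa\le1$. For fixed $t_0$, let $M_t=\sum_{j=t_0}^{t-1}(z_j-\eta\kappa s_j/4)$. The process $\exp(\kappa M_t/2)$ is a martingale with mean one, so $\Pr[\sup_tM_t\ge\frac14]\le e^{-\kappa/8}$.

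Suppose that $u_{t,i}>\frac12$, and let $t_0<t$ be the last earlier time with $u_{t_0,i}\le\frac14$. The step at $t_0$ gives $u_{t_0+1,i}\le\frac14+M_{t_0+1}$. Every later step before $t$ has drift at most $-\eta\kappa s_j/4$. Thus $u_{t,i}\le\frac14+M_t$, which forces $M_t>\frac14$. A union bound over $i$, $t_0$, and the two signs gives
$$\Pr\Big[\max_{t\le T}\|u_t\|_\infty>\tfrac12\Big]\le2nTe^{-\kappa/8}=0.01 .$$

**Step 2: the coupling.** Let $u_t$ follow (3) from $x$ with noise $\xi_t$. Let $u_t'$ follow (3) from $x'$ with a shifted noise $\xi'_t$, defined below. Write
$$v_t=(x'+u_t')-(x+u_t),\qquad \sigma_t=\sigma(x+u_t),\qquad \sigma_t'=\sigma(x'+u_t'),\qquad a_t=|\sigma_t'^{\top}v_t| .$$
Let $\tau$ be the first time at which $|v_t|>\lambda$, $\|u_t\|_\infty>\frac12$, $\|u'_t\|_\infty>\frac12$, or $t=T$. With $\beta=2\kappa/\lambda^2$, set
$$\xi'_t=\xi_t-\sqrt\eta\,\beta\,\sigma_t'^\top v_t\,\mathbf 1\{t<\tau\}.$$

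**Step 3: the distance between the chains.** Fix $t<\tau$ and drop the time index. Let $s$ and $s'$ list the squared row lengths of $\sigma$ and $\sigma'$. Then
$$v_{t+1}=v+\sqrt\eta\,(\sigma'-\sigma)\xi+\eta b,\qquad b=-\beta\sigma'\sigma'^\top v-\kappa\,(s'\circ u'-s\circ u).$$
Let $\Delta_i$ be the length of row $i$ of $\sigma'-\sigma$, and let $\bar s=(s+s')/2$. Proposition 3.2 gives $\sum_i\bar s_i\le1$. Applied at $x'+u'$ with displacement $-v$, it also gives $\sum_i\Delta_i^2\le a^2/\lambda^2$.

Since $u'-u=v-v_0$,
$$s_i'u_i'-s_iu_i=\bar s_i\,(v_i-v_{0,i})+(s_i'-s_i)\,\frac{u_i+u'_i}2 .$$
Here $|v_{0,i}|\le r$, $|u_i+u'_i|\le1$, and $|s'_i-s_i|\le2\Delta_i\sqrt{\bar s_i}$. Therefore
$$-2v_i\,(s_i'u_i'-s_iu_i)\le-2\bar s_iv_i^2+2\bar s_i|v_i|\,r+2\sqrt{\bar s_i}\,|v_i|\,\Delta_i\le\bar s_ir^2+\Delta_i^2 .$$
Summing over $i$ yields $2\langle v,b\rangle\le-2\beta a^2+\kappa r^2+\kappa a^2/\lambda^2$. We also have $|b|\le\beta\lambda+\kappa\le3\kappa$, because $\lambda\geq1$.

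Since $(1+\kappa)/\lambda^2\le\beta$, conditioning on the past gives
$$\mathbb E_t|v_{t+1}|^2=|v+\eta b|^2+\eta\|\sigma'-\sigma\|_F^2\le|v|^2-\eta\beta a^2+\eta\kappa r^2+9\kappa^2\eta^2 .$$
We sum over $t<\tau$ and use $|v_0|^2\le r^2n$, $\eta\kappa T=n$, and $9\kappa^2\eta^2T=1\le r^2n$. This gives
$$\mathbb E|v_\tau|^2+\eta\beta\,\mathbb E\sum_{t<\tau}a_t^2\le3r^2n . \tag{6}$$

**Step 4: comparing the endpoints.** Inequality (6) has three consequences.

First, the map $\xi\mapsto\xi'$ is triangular and invertible, so the shift at time $t$ is a function of $\xi'_0,\dots,\xi'_{t-1}$. By the chain rule, the KL divergence of the law of $\xi'$ from the standard Gaussian law is
$$\frac{\eta\beta^2}2\,\mathbb E\sum_{t<\tau}a_t^2\le\frac32\beta r^2n=3\cdot10^{-4}.$$
By Pinsker's inequality, the law of $(u_t')$ is within total variation $0.013$ of the law of the unmodified chain from $x'$.

Second, $\Pr[|v_\tau|>\lambda]\le3r^2n/\lambda^2\le0.001$. Combining this with Step 1 for both chains,
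$$\Pr[\tau<T]\le0.001+0.01+(0.01+0.013)=0.034 .$$

Third, $\mathbb E[a_J^2\mathbf 1\{J<\tau\}]\le3r^2n/(\eta\beta T)=\frac32r^2\lambda^2$. By Markov's inequality, the event that $J<\tau$ and $a_J>13r\lambda$ has probability at most $0.01$.

Thus, with probability at least $0.956$, we have $J<\tau$ and $a_J\le13r\lambda$. On this event, put $w=x+u_J$ and $w'=w+v_J=x'+u'_J$. By (4),
$$|\sigma(w)^\top v_J|\le a_J+\|\sigma_J-\sigma_J'\|_F\,|v_J|\le2a_J.$$
Now (1), (4), and (2) give
$$\|p(\cdot+v_J)-p\|_w\le13r\rho^d\,\|p\|_w=\tfrac\theta4\,\|p\|_w .$$
If in addition $y\,m_p(w)>\theta$, then $yp(w')>\frac34\theta\|p\|_w$ and $\|p\|_{w'}\le\frac54\|p\|_w$. Hence $y\,m_p(w')>\theta/2$.

Passing from $(u'_t)$ to the unmodified chain costs a further $0.013$ in probability, for a total of $0.057\le0.06$. ∎

## D Proof of Theorem 4.1

**The number of cuts.** By Taylor's formula and (5) with $\rho=1$, translation by $w$ has operator norm at most $(1+\sqrt d\,|w|)^d$. Every clipped point $w$ has $\|w\|_\infty\le2B$. With $\Lambda=(1+2B\sqrt{dn})^d$, it follows that
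$$\|q\|_0/\Lambda\le\|q\|_w\le\Lambda\|q\|_0\qquad\text{for all } q\in\mathcal P_d .$$

Scale the polynomial of Proposition 3.1 so that $\|p^\star\|_0=\frac12$, and let $\zeta=\theta/(5\Lambda^2)$. If $\|q-p^\star\|_0\le\zeta$, then in every round, almost surely,
$$yq(w)-2\theta\|q\|_w\ge\theta\|p^\star\|_w-(1+2\theta)\Lambda\zeta\ge\frac\theta{2\Lambda}-2\Lambda\zeta>0 .$$
When a cut is made, this concave function is nonpositive at $p$. Each cut therefore keeps the ball of radius $\zeta$ around $p^\star$. A central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2N+2)}$ [13]. So there are at most
$$K=\lceil2N(N+1)\ln(1/\zeta)\rceil=O(N^2\log(nB))$$
cuts, and at most $(K+1)L$ rounds.

**Generalization.** We use the standard conversion from mistake bounds [14]. A center whose probability of being cut exceeds $\epsilon/20$ survives $L$ rounds with probability at most $\delta/(K+1)$. With probability at least $1-\delta$, the returned $p$ therefore has cut probability at most $\epsilon/20$.

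By Markov's inequality, the cut probability given $(x,y)$ is at most $0.05$ outside a set of measure at most $\epsilon$. Clipping changes $w$ with probability at most $0.01$. For every remaining example,
$$\Pr_{w\sim\mu_{p,x}}[y\,m_p(w)>\theta]\ge0.94 .$$
Theorem 3.3 then gives a correct vote with probability at least $0.88$ from every $x'$ within distance $r$. Hence $\operatorname{err}_r(f_p)\le\epsilon$.

**Running time and precision.** Each round takes $n^{O(1)}$ arithmetic operations and Gaussian draws. By Proposition 3.2, $\sigma$ is $1$-Lipschitz. The same computation with $\rho=1$ shows that $m_p$ is $O(1)$-Lipschitz.

Except with exponentially small probability, all $|\xi_t|$, and hence all $|u_t|$, are $n^{O(1)}$. Each step of (3) is then $n^{O(1)}$-Lipschitz in $(u_t,\xi_t)$, so rounding errors grow by at most a factor $n^{O(T)}$. Polynomially many bits therefore determine $w$ and its margin to within an arbitrarily small constant multiple of $\theta$.

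In finite precision, we cut when the computed value of $y\,m_p(w)$ is below $3\theta/2$, and we use the rounded ellipsoid method of [13]. These cuts remain valid, because the exact value is then below $2\theta$. A round without a cut still has exact value above $\theta$. The margin $\theta/2$ in Theorem 3.3 absorbs rounding at prediction time. ∎

## E Proof of Theorem 5.1

Notation in this appendix is local.

### E.1 A selection problem

A *system* consists of at most $k$ homogeneous linear equations $L(s)=0$ in $k$ variables. Each equation has at most four nonzero coefficients, all equal to $\pm1$. The system is *satisfiable* if it has a solution in $\{\pm1\}^k$. Deciding this is NP-complete, since a clause of monotone 1-in-3-SAT [15] can be written as $s_i+s_j+s_l+s_1=0$, with $s_1$ an extra variable.

It suffices to solve the following problem with bounded error: *given two systems of which exactly one is satisfiable, identify it.* Indeed, following Selman [16], we can fix the variables one at a time, by selecting between the added equations $s_i-s_1=0$ and $s_i+s_1=0$. We pad $k$ in advance to make room for these equations. If both choices are satisfiable, either answer will do. Each call is given a time limit and is amplified by majority vote. Checking the final assignment then gives an RP algorithm.

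To a system we associate the quartic form
$$h(s)=25\sum_i(s_i^2-s_1^2)^2+25\,s_1^2\sum_LL(s)^2,\qquad 0\le h(s)\le425k\|s\|_\infty^4 .$$
It vanishes at every solution. Conversely, suppose that $s_1=1$ and $h(s)<1$. Then each $s_i$ is within $\frac15$ of $\pm1$, and each $|L(s)|$ is below $\frac15$, so rounding $s$ gives a solution. By homogeneity, an unsatisfiable system therefore has $h(s)\ge s_1^4$ everywhere. (The polynomial $h(1,\cdot)-\frac12$ also proves the hardness of attacks stated in Section 1.)

### E.2 The learning instance

Let $h_0,h_1$ be the forms of the two systems, and let $e^\star$ index the unsatisfiable one. Let $M$ be a power of two, and put $\ell=M-1$ and $\epsilon_0=\ell^{-2}$. Dual BCH codes give two explicit families [17]:

- a 4-wise independent family of $M^2$ vectors $\omega_{ij}\in\{\pm1\}^\ell$, indexed by $i,j\in[M]$;
- an 8-wise independent family $\Xi\subseteq\{\pm1\}^{k\times\ell}$ of polynomial size.

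The input variables are $a\in\mathbb R^{\{0,1\}\times[M]}$, $b\in\mathbb R^M$, $X\in\mathbb R^{k\times\ell}$, and $t,z\in\mathbb R$. Thus $n=\Theta(k\ell)$. Put $r=n^{-1/2+c}$. Since $r^2\ell=\Omega(n^{2c}/k)$, we can choose $M=k^{O(1)}$ so that $r^2\ell\ge C k^3$ for any desired constant $C$. Define
$$G=\sum_{e,i,j}a_{ei}b_j\,h_e(X\omega_{ij}/\ell),\qquad H=\sum_{i,j}a_{e^\star i}b_j\,(X\omega_{ij}/\ell)_1^4,\qquad g=z+t^d+G-H .$$
The target $g$ has degree $d$. The examples will depend on $G$ but not on $H$.

For now, only $X$ is perturbed. Let $\mathcal X=\{m\xi: m\in\{0,\dots,4\},\ \xi\in\Xi\}$. The *test examples* have $t=0$ and are of three types.

- **(T1)** Label $+1$, for every $e,i,j$ and $X\in\mathcal X$. Set $a_{ei}=b_j=1$, the other entries of $a,b$ to zero, and $z=\epsilon_0$.
- **(T2)** Label $-1$, for every $X\in\mathcal X$. Set all $a_{ei}=1/(2M)$, all $b_j=1/M$, and $z=-10^6k^2\epsilon_0$.
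- **(T3)** Label $-1$, for every $i,j$ and $X=\pm K\mathbf 1\omega_{ij}^\top$. Set $a_{0i}=a_{1i}=b_j=1$, the other entries of $a,b$ to zero, and $z=-K^4(h_0(\mathbf 1)+h_1(\mathbf 1)-0.9)$. Here $K$ is a large constant times $k$.

We check that $yg\ge\epsilon_0$ under every perturbation of $X$ with entries in $[-1,1]$. For (T1), this holds because $h_e\ge0$ and $h_{e^\star}(s)\ge s_1^4$. For (T2), the perturbed entries of $X$ are at most $5$ in absolute value. By 4-wise independence, the average of $\|X\omega_{ij}/\ell\|_\infty^4$ is at most $3\cdot5^4k\epsilon_0$, so $G-H\le8\cdot10^5k^2\epsilon_0$. For (T3), we have $g=-0.1K^4+O(kK^3)$.

With each test example we include its images under
$$(a,b,z,y)\mapsto(\varsigma a,\ \varsigma'b,\ \varsigma\varsigma'z,\ \varsigma\varsigma'y),\qquad \varsigma,\varsigma'\in\{\pm1\}. \tag{7}$$
These maps preserve $yg$ when $t=0$.

Next we add *pinning examples*: oppositely labeled pairs that constrain the form of any consistent polynomial, a device also used in [3]. Assign weights to the variables as follows, and let the weight of a monomial be the sum of the weights of its factors.

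| Variable | $a,b$ | first row of $X$ | other rows of $X$ | $t$ | $z$ |
|---|---|---|---|---|---|
| Weight | $7$ | $3$ | $4$ | $6$ | $6d$ |

Let $S$ be a sufficiently large polynomial in $n$. In what follows, factors written $n^{O(1)}$ do not depend on $S$. Let $\Gamma=\{\nu\in\mathbb Z_{\ge0}^{n-1}:\sum_i\nu_i\le d^2\}$. For each $\nu\in\Gamma$, set every variable other than $z$ to $S^{\text{weight}}$ times its entry of $\nu$. Set $z=-t^d-G\pm\Delta$, with label $\pm1$.

At such a point, under a unit perturbation of $X$, both $|H|$ and the change in $G$ are at most $n^{O(1)}S^{26}$. A choice $\Delta=n^{O(1)}S^{26}$ therefore ensures $yg\ge1$.

All examples and coefficients are polynomially bounded. We can thus stretch the coordinates $a,b,t,z$ by a polynomial factor so that unit perturbations of them change the correspondingly rescaled $g$ by less than $\epsilon_0$. The uniform distribution on the stretched examples is realizable at radius one.

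Run the learner with $\delta=1/3$ and with $\epsilon$ below the mass of one example, and undo the stretch. When the learner succeeds, we obtain $p\in\mathcal P_d$ with $yp>0$ at every example, under every perturbation of $X$ of size at most $r$.

### E.3 The form of the learner's output

Let $[\,\cdot\,]$ denote the $\ell_1$ norm of the coefficients of a polynomial. Divide each variable by $S^{\text{weight}}$. In these normalized variables, write $P$ for $p$ and $F$ for $(t^d+G)/S^{6d}$. The monomials of $G$ have weight at most $30<6d$, so $[F-t^d]\le1$.

Let $c_1$ be the coefficient of $t^d$ in $P$, and write
$$E=P-c_1(z+F)=\sum_jz^jE_j,\qquad \bar E=\sum_j(-F)^jE_j .$$
Each $E_j$ has degree less than $d$ in $t$, and $F$ is monic of degree $d$ in $t$. The $E_j$ can therefore be recovered from $\bar E$ by $O(1)$ steps of long division in $t$. It follows that $[E]=O([\bar E])$.

Put $\Delta'=\Delta/S^{6d}$. For each $\nu\in\Gamma$, the function $P(\nu,\cdot)$ changes sign within distance $\Delta'$ of $-F(\nu)$. Hence
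$$|\bar E(\nu)|=|P(\nu,-F(\nu))|=O(\Delta'[P]).$$
Since $\deg\bar E\le d^2$, Newton interpolation on $\Gamma$ gives $[\bar E]\le n^{O(1)}\max_\Gamma|\bar E|$. Using $[P]\le3|c_1|+[E]$, we conclude for large $S$ that
$$[E]\le n^{O(1)}\Delta'|c_1| .$$
As $P\neq0$, this implies $c_1\ne0$. It also implies that $\partial_zP$ has the sign of $c_1$ between the two points of a pinning pair, so the labels force $c_1>0$.

Return to the original variables and multiply $p$ by a positive constant. We obtain $p=z+t^d+G+E$, where a monomial of weight $m$ has coefficient at most $n^{O(1)}S^{26-m}$ in $E$. For large $S$, the monomials of $E$ of weight at least $27$ contribute at most $\epsilon_0$ in absolute value at any perturbed test example.

Now average the inequality $yp>0$ over the four images (7). A monomial of weight at most $26$ contains no $z$. It survives the averaging only if it is odd in both $a$ and $b$, and so it must be bilinear in $(a,b)$. Its $X$-part then has weight at most $12$. This part either has degree at most three or is a quartic in the first row $X_1$.

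We can thus read off from $p$ polynomials
$$Q_{eij}(X)=h_e(X\omega_{ij}/\ell)+C_{eij}(X)-D_{eij}(X_1),$$
where $\deg C_{eij}\le3$ and $D_{eij}$ is a quartic form, such that every test example satisfies
$$y\Big(z+\sum_{e,i,j}a_{ei}b_jQ_{eij}(X+V)\Big)\ge-\epsilon_0\qquad\text{whenever all entries of } V \text{ lie in } [-r,r]. \tag{8}$$

### E.4 Identifying the satisfiable system

By (8) for (T1), every $Q_{eij}$ is at least $-2\epsilon_0$ on $\mathcal X$. By (8) for (T2), their average at each point of $\mathcal X$ is at most $O(k^2\epsilon_0)$. Hence the average of $|Q_{eij}(X)|$ is $O(k^2\epsilon_0)$ for each $X\in\mathcal X$.

Let $Q^{(0)}_{eij}$ and $Q^{(2)}_{eij}$ be the constant and quadratic parts of $Q_{eij}$. Interpolating over $m\in\{0,\dots,4\}$ shows that $|Q_{eij}^{(0)}|$ and $\mathbb E_{\xi\in\Xi}|Q^{(2)}_{eij}(\xi)|$ also have average $O(k^2\epsilon_0)$.

Any quadratic $q$ on $\{\pm1\}^{k\ell}$ satisfies $\max|q|\le k\ell\,(\mathbb Eq^2)^{1/2}$, by Cauchy–Schwarz on its Fourier coefficients. It also satisfies Bonami's inequality $\mathbb Eq^4\le81(\mathbb Eq^2)^2$ [18]. Both moments are unchanged when computed over $\Xi$, so Hölder's inequality gives $(\mathbb Eq^2)^{1/2}\le9\,\mathbb E_\Xi|q|$. The average over $e,i,j$ of the maximum of $|Q^{(2)}_{eij}|$ on sign matrices is therefore $O(k^3/\ell)$.

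Let $\pi_e=M^{-2}\sum_{i,j}D_{eij}(\omega_{ij})$, which we can compute. For $s\in\{\pm1\}^k$ and real $m\ge r$, the odd parts cancel in the following average:
$$\frac1{2M^2}\sum_{i,j}\sum_\pm Q_{eij}(\pm m\,s\,\omega_{ij}^\top)=m^4\big(h_e(s)-\pi_e+R\big),\qquad |R|=O\Big(\frac{k^2}{m^4\ell^2}+\frac{k^3}{m^2\ell}\Big)\le0.05 . \tag{9}$$
The last bound holds because $r^2\ell\ge Ck^3$ with $C$ large.

Let $e$ be the satisfiable system and $s$ a solution. Apply (8) to (T1) with $X=0$ and $V=\pm r s\omega_{ij}^\top$. Then (9) with $m=r$ gives
$$\pi_e\le0.05+2\epsilon_0/r^4\le0.1 .$$
Next apply (8) to (T3) with $V=0$. Then (9) with $s=\mathbf 1$ and $m=K$ gives
$$\pi_0+\pi_1\ge0.8-\epsilon_0/K^4\ge0.7 .$$
The satisfiable system is thus the one with the smaller $\pi_e$. This solves the selection problem, and so $\mathrm{NP}=\mathrm{RP}$. ∎

## F Further related work

**Efficient robust learning.** Besides their algorithms, the authors of [3] prove hardness of proper learning for quadratics, with a loss that is a small power of $\log n$. Agnostic robust learning has been studied for halfspaces with a margin [19], and through polynomial approximation under assumptions on the data distribution [20, 21]. Our setting is realizable and distribution-free. The learners of [1, 2] lose nothing in the radius, but they do not give polynomial-time algorithms for PTFs.

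**Adaptive smoothing.** Głuch and Urbanke [22] smooth over random partitions, with guarantees that depend on the doubling dimension of the data. Súkeník et al. [9] show that an input-dependent isotropic variance can vary only slightly in high dimension. Lyu et al. [23] certify multi-step defenses through composition theorems from differential privacy. Theorem 3.3 uses the structure of the base model, which is why the lower bounds of [6, 7, 8] do not apply to it. The first inequality in (4) plays a role similar to that of self-concordance in the analysis of the Dikin walk [24].
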